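\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\gap}{\textnormal{\textsc{Gap}}}
\newcommand{\dualrestrict}{\textnormal{\textsc{DualRestrict}}}
\newcommand{\cgap}{\textnormal{\textsc{ChoiceGap}}}
\newcommand{\qgap}{\textnormal{\textsc{QuasiGap}}}
\newcommand{\NP}{\mathsf{NP}}

\title{Computing Partially Exact Approximation Sets:\\ What does it take?}
\author{Claude}
\date{Autonomous unpublished manuscript}

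\begin{document}
\maketitle

\begin{abstract}
Optimization problems with $p$~objectives admit $(1+\eps)$-approximation sets of polynomial cardinality that are \emph{quasi-$k$-exact} for $k\le\lceil\frac p2\rceil$: each feasible solution is matched without error in $k$~objectives, which may depend on the solution. Bazgan, Herzel, Ruzika, Thielen, and Vanderpooten proved this and asked whether an auxiliary problem characterizes when such sets can be computed in polynomial time.

We answer this question for all~$p$ and~$k$, and for every other pattern of exact objectives. The sets are computable in (fully) polynomial time if and only if one can solve, in such time, a gap problem for \emph{one box of one's own choice} from a list of separated boxes. A characterization of the classical kind, with a number of calls bounded in advance, exists for $k=1$ and is impossible for every $k\ge2$. We also determine the power of the natural auxiliary problem: meeting $\ell$~of $p$~given bounds exactly, and the others approximately, yields quasi-$\lceil\frac\ell2\rceil$-exact sets of optimal worst-case order, while one more exact objective can be $\NP$-hard. A pseudo-polynomial algorithm for the exact version of a linear problem does not even suffice for $k=2$. Finally, we determine the cost of going beyond half of the objectives. Requiring an error of at most $\eta\le\eps$ in $k>\frac p2$ objectives multiplies the worst-case cardinality by $\Theta((\eps/\eta)^{2k-p-1})$.
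\end{abstract}

\section{Introduction}

An instance of a multiobjective optimization problem may have exponentially many nondominated points. One therefore looks for a small set of solutions in which every feasible solution has an almost equally good substitute. The general theory of such \emph{approximation sets} asks two questions about each guarantee: whether sets of polynomial cardinality always achieve it, and for which problems these sets can be found efficiently.

For a factor of $1+\eps$ in every objective, both questions were answered by Papadimitriou and Yannakakis~\cite{PY}. Sets of polynomial cardinality always exist, and computing them is equivalent to solving the auxiliary problem~$\gap$. Herzel et al.~\cite{HBRTV} obtained the corresponding results for \emph{one-exact} sets, which allow no error in the first objective. There, the equivalent problem is $\dualrestrict$, introduced in~\cite{DY}. B\"okler, Chimani, and Jasper~\cite{BCJ} recently extended the one-exact framework to weaker subroutines. Auxiliary problems are also the basis of algorithms for approximation sets of nearly minimum cardinality~\cite{VY,DY}.

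Bazgan et al.~\cite{BHRTV} showed that much more exactness is available if the exact objectives may depend on the approximated solution. Such \emph{quasi-$k$-exact} sets of polynomial cardinality exist for all $p$-objective problems precisely when $k\le\lceil\frac p2\rceil$. Concerning computation, they proved that calls to~$\gap$ are insufficient, and gave algorithms for two objectives and for explicitly listed feasible sets. They left open how to proceed in other cases, and asked specifically for an auxiliary problem that characterizes computability.

\smallskip

In this paper, we settle this question. We introduce the problem $\cgap$, whose input is a list of boxes in the objective space that do not overlap in any coordinate. The task is to select a single box, and either to return one solution that approximates all of its points or to report that no solution attains its upper corner. The solver may pick the easiest box, and it may demand that the list be long, as long as the length is polynomial. We prove that this weak ability is equivalent to computing an entire approximation set (Theorem~\ref{thm:main}). The equivalence holds for every pattern of exact objectives.

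We then explain why the characterization takes this form. The obvious candidate is the problem $\qgap$, in which one target point is given and $\ell$~of its coordinates must be met exactly. It yields quasi-$\lceil\frac\ell2\rceil$-exact sets whose cardinality has the same worst-case order as that of ordinary approximation sets, and in general no more exactness unless $\mathsf P=\NP$ (Theorem~\ref{thm:force} and Corollary~\ref{cor:half}). The case $\ell=p$ makes the existence theorem of~\cite{BHRTV} algorithmic for implicitly given feasible sets. The case $\ell=1$ characterizes quasi-$1$-exact sets. For $k\ge2$, we show that \emph{no} auxiliary problem characterizes quasi-$k$-exact sets in the way that $\gap$ and $\dualrestrict$ characterize the earlier notions (Theorem~\ref{thm:classical}).

Two further results complete the picture. First, the standard sufficient condition of~\cite{PY} for linear problems, a pseudo-polynomial algorithm for the exact version, fails already for $k=2$, however large~$p$ is (Theorem~\ref{thm:linear}). Second, for $k>\frac p2$, we find the worst-case cardinality needed for a small error~$\eta$ in $k$~objectives (Theorem~\ref{thm:size}). The exponent of~$\frac1\eta$ is $2k-p-1$, so each objective exempted from the higher accuracy lowers it by two. The bounds of~\cite{PY} and~\cite{BHRTV} correspond to the two ends of this range.

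\smallskip

Our algorithms use iterative reweighting and $\eps$-nets, which are established tools in geometric covering~\cite{Clarkson,BG,HW}, and Theorem~\ref{thm:main} is similar in spirit to the equivalence of weak and strong learning~\cite{Schapire}. Nets also underlie the theorem of Alon et al.~\cite{ABKKW} that is used in~\cite{BHRTV}. Our results concern general problems and do not decide the status of individual ones such as spanning tree. Problem-specific approximation results are surveyed in~\cite{HRT}.

\section{Preliminaries}

A $p$-objective optimization problem is a set of instances $I=(X,f)$, where $X$ is a feasible set, usually given implicitly, and $f=(f_1,\dots,f_p):X\to\QQ_{>0}^p$ is to be minimized. The number~$p$ is constant, and constants in $\Oh$-notation may depend on it. We write $[p]=\{1,\dots,p\}$ and compare vectors componentwise. We use the same assumption as~\cite{HBRTV,BHRTV}.

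\begin{assum}\label{ass}
The objectives can be evaluated in polynomial time, and their values have encoding length at most~$M$, where $M$ is known and polynomially bounded in the size of~$I$. In particular, all values lie in $[2^{-M},2^M]$, and distinct values differ by at least~$2^{-2M}$.
\end{assum}

The following definition covers the different types of partially exact approximation at once. For $y,z\in\QQ^p$, let $E(y,z):=\{i\in[p]:y_i\le z_i\}$.

\begin{definition}
A \emph{pattern} is a nonempty family~$\F$ of subsets of~$[p]$ that is closed under taking supersets. For $y,z\in\QQ_{>0}^p$ and $\eps>0$, we write
\[
 y\preceq^\F_\eps z\quad:\Longleftrightarrow\quad y\le(1+\eps)z\ \text{ and }\ E(y,z)\in\F .
\]
A set $P\subseteq X$ is an \emph{$\F$-exact $(1+\eps)$-approximation set} if, for each $x'\in X$, some $x\in P$ satisfies $f(x)\preceq^\F_\eps f(x')$.
\end{definition}

The pattern $\Q_k:=\{S\subseteq[p]:|S|\ge k\}$ gives the \emph{quasi-$k$-exact} sets, $\Q_0$~gives the ordinary ones, and $\{S:1\in S\}$ gives the one-exact ones. Note that $y\preceq^\F_\eps z$ and $z\le z'$ imply $y\preceq^\F_\eps z'$.

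Accuracy parameters $\eps,\delta$ that are passed to an algorithm are reciprocals of positive integers. ``Polynomial time'' refers to each fixed accuracy, and ``fully polynomial time'' also requires a polynomial dependence on its reciprocal.

\smallskip

A \emph{box} is a set $[l,u]=\{z:l\le z\le u\}$ with $l,u\in\QQ^p_{>0}$ and $l\le u$. A list of boxes $[l^1,u^1],\dots,[l^N,u^N]$ is \emph{separated} if
\[
 u^j_i\le l^{j'}_i\quad\text{or}\quad u^{j'}_i\le l^j_i\qquad\text{for all }j\ne j'\text{ and all }i\in[p].
\]
Which inequality holds may depend on~$i$. Sides of length zero are allowed, so a single point may occur repeatedly in a separated list.

\begin{definition}[Choice Gap Problem]
Given an instance $(X,f)$, some $\delta>0$, and a separated list of boxes $[l^j,u^j]$, the problem $\cgap^\F_\delta$ is to select an index~$j$ and either
\begin{itemize}
\item return a solution $x\in X$ with $f(x)\preceq^\F_\delta l^j$, or
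\item answer correctly that no $x'\in X$ satisfies $f(x')\le u^j$.
\end{itemize}
It is \emph{solvable in (fully) polynomial time} if there are a polynomial~$N$ in the instance size (and in~$\frac1\delta$) and a (fully) polynomial-time algorithm that solves it for all separated lists of length~$N$.
\end{definition}

A lower bound on the length is needed, since a short list may have no correct answer. The special case of one box consisting of one point always has an answer, and we give it its own name.

\begin{definition}[Quasi-Exact Gap Problem]
Given an instance $(X,f)$, some $\delta>0$, and $b\in\QQ^p_{>0}$, the problem $\qgap^\F_\delta(b)$ is to return a solution $x\in X$ with $f(x)\preceq^\F_\delta b$, or to answer correctly that no $x'\in X$ satisfies $f(x')\le b$.
\end{definition}

For $\F=\Q_0$, this is $\gap$ up to a rescaling of~$b$. In both problems, we abbreviate the second kind of answer by~NO.

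\section{Computation of Approximation Sets}

In this section, we prove the characterization.

\begin{theorem}\label{thm:main}
For every multiobjective optimization problem and every pattern~$\F$, the following statements are equivalent:
\begin{enumerate}
\item[1)] An $\F$-exact $(1+\eps)$-approximation set can be computed in (fully) polynomial time for every $\eps>0$.
\item[2)] $\cgap^\F_\delta$ is solvable in (fully) polynomial time for every $\delta>0$.
\end{enumerate}
In particular, $\cgap^{\Q_k}$ characterizes the computability of quasi-$k$-exact sets for every~$k$.
\end{theorem}

The algorithms of~\cite{PY,HBRTV} query the points of a fixed grid of polynomial size. Here, we must distinguish values that are exponentially close. We therefore work with an exponentially large grid and cover it adaptively.

For given $\delta\le1$, put $h:=\delta\,2^{-2M}$. For $x'\in X$, let $z(x')$ be obtained by rounding each coordinate of~$f(x')$ up to a multiple of~$h$. Then $f(x')\le z(x')\le(1+\delta)f(x')$. Moreover, $f_i(x)\le z_i(x')$ implies $f_i(x)<f_i(x')+2^{-2M}$, and hence $f_i(x)\le f_i(x')$ by Assumption~\ref{ass}. Thus, whenever $(1+\delta')(1+\delta)\le1+\eps$, all $x,x'\in X$ satisfy
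\begin{equation}\label{eq:round}
 f(x)\preceq^\F_{\delta'}z(x')\quad\Longrightarrow\quad f(x)\preceq^\F_\eps f(x').
\end{equation}

A \emph{block} is a product $C=C_1\times\dots\times C_p$, where each~$C_i$ is a finite nonempty set of consecutive positive multiples of~$h$. The first lemma shows that every distribution on a block gives substantial mass to each box of some separated list.

\begin{lemma}\label{lem:heavy}
Let $\mu$ be a probability measure on a block~$C$ and let $N\ge1$ be an integer. There is a separated list of $N$~boxes with corners in~$C$, each of measure at least
\[
 \gamma:=\frac1{2\,(4pN+1)^p}.
\]
\end{lemma}

\begin{proof}
Let $m:=2pN$. For $i\in[p]$ and $a\in[m]$, let $q_{i,a}$ be the smallest $q\in C_i$ with $\mu(\{z:z_i\le q\})\ge\frac am$. Partition~$C_i$ into the singletons~$\{q_{i,a}\}$ and the maximal intervals of the remaining values, which we call \emph{runs}. There are at most $2m+1$ parts. By the choice of the~$q_{i,a}$, every run $R\subseteq C_i$ satisfies $\mu(\{z:z_i\in R\})\le\frac1m$.

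Taking products of parts partitions~$C$ into at most $(2m+1)^p$ blocks, which we identify with the boxes they span. Call such a box \emph{heavy} if its measure is at least~$\gamma$. The heavy boxes have total measure at least~$\frac12$.

Suppose that $j<N$ boxes have been chosen. The boxes that share a run with a chosen box in some coordinate have total measure at most $\frac{jp}m<\frac12$. Hence, some heavy box shares no run with a chosen box, and we append it to the list. In each coordinate, two entries of the final list use either different parts or the same singleton, so the list is separated.
\end{proof}

The second lemma shows that the right to select a box does not allow the solver to avoid any point for long.

\begin{lemma}\label{lem:cover}
Suppose that a routine selects one box from every separated list of $N$~boxes with corners in a block~$C$. Then one can make $\Oh(N^p(1+\log|C|))$ calls such that the selected boxes cover~$C$. If $N$ is constant, one can also find a constant number of selected boxes that cover~$C$. Apart from the calls, the running time is polynomial in~$N$ and in the encoding lengths of~$h$ and of the corners of~$C$.
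\end{lemma}

\begin{proof}
Give each point of~$C$ weight~$1$ and perform $T:=\lceil\frac4\gamma(1+\log_2|C|)\rceil$ rounds. In round~$t$, apply Lemma~\ref{lem:heavy} to the normalized weights, pass the resulting list to the routine, and halve all weights in the selected box~$B_t$.

Each round multiplies the total weight by at most $1-\frac\gamma2\le2^{-\gamma/2}$. For $z\in C$, let $R_z:=\{t\in[T]:z\in B_t\}$. The final weight of~$z$ is at most the final total weight, so $2^{-|R_z|}\le|C|\,2^{-\gamma T/2}$. This gives
\begin{equation}\label{eq:depth}
 |R_z|\ \ge\ \frac{\gamma T}2-\log_2|C|\ \ge\ \frac{\gamma T}4\ >\ 0 ,
\end{equation}
so the boxes cover~$C$.

The weights need not be stored individually. The sides of the selected boxes divide each~$C_i$ into at most $2T+1$ intervals, and membership in these boxes is constant on each of the at most $(2T+1)^p$ products of intervals. We can therefore compute the weight of any box in polynomial time. The values~$q_{i,a}$ in Lemma~\ref{lem:heavy} are then found by binary search, and the heavy boxes by enumeration.

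For the remaining claim, we use the $\eps$-net theorem~\cite{HW}: if a family of subsets of a finite set~$V$ has VC-dimension at most $d\geq 1$ and each member has at least $\alpha|V|$ elements, where $0<\alpha\le\frac12$, then some set of $\Oh(\frac d\alpha\log\frac d\alpha)$ elements meets every member. By the preceding paragraph, the sets~$R_z$ have at most $(2s+1)^p$ different intersections with any set of $s$~rounds. A shattered set of size~$s$ thus satisfies $2^s\le(2s+1)^p$, so the VC-dimension is bounded in terms of~$p$. For constant~$N$, it follows from~\eqref{eq:depth} that a constant number of the boxes~$B_t$ cover~$C$. We find them by trying all subsets of that size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume~2) and let $\delta:=\frac\eps3$, so that $(1+\delta)^2\le1+\eps$. Let $C$ be the block of all points in $[2^{-M},2^{M+1}]^p$ whose coordinates are multiples of~$h$. It contains every~$z(x')$, and $\log|C|=\Oh(M+\log\frac1\eps)$. Apply Lemma~\ref{lem:cover} with the algorithm for $\cgap^\F_\delta$ as the routine, and let $P$ be the set of returned solutions. This takes (fully) polynomial time.

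Given $x'\in X$, some selected box $[l,u]$ contains~$z(x')$. Since $f(x')\le z(x')\le u$, the answer for this box was not~NO. Hence, some $x\in P$ satisfies $f(x)\preceq^\F_\delta l\le z(x')$, and \eqref{eq:round} gives $f(x)\preceq^\F_\eps f(x')$. This proves~1).

Conversely, assume~1). Compute an $\F$-exact $(1+\delta)$-approximation set~$P$, let $T\ge|P|$ be a polynomial bound on the running time, and put $N:=2pT+1$. Consider a separated list of $N$~boxes. For fixed~$i$, the half-open intervals $(l^j_i,u^j_i]$ are pairwise disjoint. Hence, there is an index~$j$ such that
\[
 f_i(x)\notin(l^j_i,u^j_i]\quad\text{and}\quad\frac{f_i(x)}{1+\delta}\notin(l^j_i,u^j_i]\qquad\text{for all }x\in P,\ i\in[p].
\]
For this index and every $x\in P$, the relation $f(x)\preceq^\F_\delta u^j$ implies $f(x)\preceq^\F_\delta l^j$. If such an~$x$ exists, we return it. Otherwise, NO is correct, because a solution $x'$ with $f(x')\le u^j$ would give some $x\in P$ with $f(x)\preceq^\F_\delta f(x')\le u^j$.
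\end{proof}

\section{Auxiliary Problems Without a Choice}

An $\F$-exact $(1+\delta)$-approximation set~$P$ also solves $\qgap^\F_\delta(b)$: return any $x\in P$ with $f(x)\preceq^\F_\delta b$, and answer NO if there is none. It is natural to ask whether this simpler problem is sufficient as well. In Subsection~\ref{sub:power}, we determine exactly which approximation sets it yields. In Subsection~\ref{sub:limits}, we show that its shortcoming for $k\ge2$ is shared by all auxiliary problems of the classical kind.

\subsection{The Power of the Quasi-Exact Gap Problem}\label{sub:power}

\begin{definition}
A pattern~$\G$ \emph{forces} a pattern~$\F$ if, for every $S\in\G$ and every $A\subseteq S$, we have $A\in\F$ or $S\setminus A\in\F$.
\end{definition}

\begin{theorem}\label{thm:force}
Let $\F$ and $\G$ be patterns.
\begin{enumerate}
\item[1)] If $\G$ forces~$\F$, an $\F$-exact $(1+\eps)$-approximation set of cardinality $\Oh((\frac M\eps)^{p-1})$ can be computed with $\Oh((\frac M\eps)^p)$ calls to $\qgap^\G_{\eps/7}$ and fully polynomial additional time.
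\item[2)] If $\G$ does not force~$\F$, there is a $p$-objective problem for which $\qgap^\G$ is solvable in fully polynomial time, but computing an $\F$-exact $(1+\eps)$-approximation set is $\NP$-hard for every $\eps>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Let $\delta:=\frac\eps7$ and $1+\delta':=(1+\delta)^2$, so that $(1+\delta')(1+\delta)\le1+\eps$. For $a\ge1$, let $Z_a$ be the set of multiples of~$h$ in
\[
 \bigl[\,2^{-M}(1+\delta)^{a-1},\ 2^{-M}(1+\delta)^a\bigr).
\]
These sets are nonempty, and $n=\Theta(\frac M\eps)$ of them suffice to contain all coordinates of all points~$z(x')$. We call the blocks $C^a:=Z_{a_1}\times\dots\times Z_{a_p}$ with $a\in[n]^p$ \emph{cells}.

We first solve $\cgap^\F_{\delta'}$ for any separated list of $N:=2^p+1$ boxes with corners in one cell. Call $\qgap^\G_\delta(u^j)$ for each~$j$. If some answer is~NO, select that box. Otherwise, we obtain solutions~$x^j$, and there are $j\ne j'$ with
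\[
 E(f(x^j),u^j)=E(f(x^{j'}),u^{j'})=:S\in\G .
\]
Let $A:=\{i\in S:u^j_i\le l^{j'}_i\}$. Since the list is separated, $u^{j'}_i\le l^j_i$ holds for $i\in S\setminus A$. Thus,
\[
 A\subseteq E(f(x^j),l^{j'})\qquad\text{and}\qquad S\setminus A\subseteq E(f(x^{j'}),l^j).
\]
As all corners lie in one cell, we also have $f(x^j)\le(1+\delta)u^j\le(1+\delta')l^{j'}$, and likewise with $j$ and~$j'$ exchanged. One of $A$ and $S\setminus A$ belongs to~$\F$. Therefore, $f(x^j)\preceq^\F_{\delta'}l^{j'}$ or $f(x^{j'})\preceq^\F_{\delta'}l^j$, which provides an answer.

Since $N$ is constant, Lemma~\ref{lem:cover} and~\eqref{eq:round} now give a constant number of solutions that approximate, in the required sense, every~$x'$ with $z(x')$ in the cell. We call this \emph{processing} the cell. It takes $\Oh(M+\log\frac1\eps)=\Oh(n)$ calls.

As in~\cite{PY,BHRTV}, we group the cells into at most $pn^{p-1}$ diagonals, where two cells lie on the same diagonal if their indices differ by a multiple of $\mathbf1=(1,\dots,1)$. On each diagonal, call $\qgap^\G_\delta$ at the upper corners of the cells in increasing order, and stop as soon as a solution is returned. A cell with answer NO contains no point~$z(x')$. If a solution~$x$ is returned at~$C^a$, then $f(x)\le z$ for all $z\in C^{a+t\mathbf1}$ with $t\ge2$, so $x$ takes care of these cells by~\eqref{eq:round}. We keep~$x$, and we process $C^a$ and, if it exists, $C^{a+\mathbf1}$. Each diagonal thus contributes $\Oh(1)$ solutions and $\Oh(n)$ calls.

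\smallskip

2) Choose $S\in\G$ and $A\subseteq S$ such that neither $A$ nor $B:=S\setminus A$ belongs to~$\F$. An instance is a Boolean formula~$\varphi$ with $n$~variables. Put $K:=2^n$ and identify the truth assignments with~$[K]$. There is a feasible solution~$d_t$ for every $t\in[K]$, and a further feasible solution~$w_t$ for every~$t$ that satisfies~$\varphi$. Their objective values are
\begin{equation}\label{eq:instance}
\begin{array}{c|ccc}
 & i\in A & i\in B & i\notin S\\\hline
 f_i(d_t) & t & K+1-t & K+1\\
 f_i(w_t) & t & K+1-t & K
\end{array}
\end{equation}

If $\delta<\frac1K$, we solve $\qgap^\G_\delta(b)$ by enumeration, which takes fully polynomial time. Otherwise, we test whether $b_i\ge K$ for all $i\notin S$ and whether some $t\in[K]$ satisfies $f_i(d_t)\le b_i$ for all $i\in S$. The second test only requires intersecting intervals. If both tests succeed, we return~$d_t$, which is correct since $K+1\le(1+\delta)K$. If one fails, NO is correct.

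For $s\ne t$, the set $E(f(d_s),f(w_t))$ equals $A$ or~$B$. Hence, for every~$\eps$,
\begin{equation}\label{eq:only}
 f(d_s)\preceq^\F_\eps f(w_t)\quad\Longrightarrow\quad s=t .
\end{equation}
If some $t$ satisfies~$\varphi$, every $\F$-exact approximation set therefore contains~$d_t$ or one of the solutions~$w_s$. In both cases, it contains a solution whose index satisfies~$\varphi$. Testing the indices of its members decides satisfiability.
\end{proof}

A set with at least $\ell$~elements cannot be split into two parts that both have fewer than $\lceil\frac\ell2\rceil$ elements, and an even split of an $\ell$-element set shows that this is tight. Thus, $\Q_\ell$ forces~$\Q_k$ if and only if $k\le\lceil\frac\ell2\rceil$, and we obtain the following.

\begin{corollary}\label{cor:half}
Let $0\le\ell\le p$. If $\qgap^{\Q_\ell}$ is solvable in (fully) polynomial time, quasi-$\lceil\frac\ell2\rceil$-exact $(1+\eps)$-approximation sets of cardinality $\Oh((\frac M\eps)^{p-1})$ can be computed in (fully) polynomial time. Unless $\mathsf P=\NP$, the number $\lceil\frac\ell2\rceil$ cannot be increased.
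\end{corollary}

Taking $\ell=2k-2$ shows that each additional exact objective is harder to obtain: for every $1\le k\le\lceil\frac p2\rceil$, there is a problem for which quasi-$(k-1)$-exact sets are computable in fully polynomial time, while quasi-$k$-exact sets are $\NP$-hard to compute.

Taking $\ell=p$ shows that a routine for finding a solution with $f(x)\le b$ suffices to compute the sets whose existence is proved in~\cite{BHRTV}, with the same cardinality bound. This applies, for instance, to bounded integer linear programs with a fixed number of variables~\cite{Lenstra}. For general patterns forced by~$\Q_p$, existence alone also follows from the box covering theorem of B\'ar\'any and Lehel~\cite{BL}.

\subsection{Limits of Classical Characterizations}\label{sub:limits}

The characterizations by $\gap$ and $\dualrestrict$ have two features in common. Each query can be answered with a solution taken from any given approximation set, and the number of queries needed is bounded by a fixed polynomial in~$M$ and~$\frac1\eps$. We now show that no auxiliary problem has both features for quasi-$k$-exact sets with $k\ge2$.

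For this purpose, an \emph{auxiliary problem} is any rule that specifies a nonempty set of correct answers for each instance, each accuracy~$\delta$, and each query. Queries are arbitrary strings. An answer consists of an arbitrary string and at most one feasible solution, together with its objective values.

\begin{definition}
An auxiliary problem is a \emph{classical characterization} of~$\F$ if the following conditions hold for all instances.
\begin{enumerate}
\item[(C1)] For every $\F$-exact $(1+\delta)$-approximation set~$P$, each query of accuracy~$\delta$ has a correct answer that contains no solution outside~$P$.
\item[(C2)] There are a polynomial~$\pi$ and an adaptive procedure, both independent of the instance, with the following property. Given $M$ and~$\eps$, the procedure makes at most $\pi(M,\frac1\eps)$ queries, each with $\frac1\delta\le\pi(M,\frac1\eps)$. Whichever correct answers it receives, the returned solutions form an $\F$-exact $(1+\eps)$-approximation set.
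\end{enumerate}
\end{definition}

No restriction is placed on running times or on the information in the answer strings. The proofs in~\cite{PY} and~\cite{HBRTV} show that $\gap$ and $\dualrestrict$ are classical characterizations of the ordinary and the one-exact pattern, respectively.

\begin{theorem}\label{thm:classical}
A pattern~$\F$ has a classical characterization if and only if each of its inclusion-minimal members has at most one element. In this case, $\F$-exact approximation sets are computable in (fully) polynomial time if and only if $\qgap^\F$ is solvable in (fully) polynomial time.

In particular, $\qgap^{\Q_1}$ characterizes quasi-$1$-exact sets, and quasi-$k$-exact sets have no classical characterization for any $k\ge2$.
\end{theorem}

\begin{proof}
Suppose that all minimal members have at most one element. Each $S\in\F$ contains a minimal member, and for any $A\subseteq S$, this member is contained in $A$ or in $S\setminus A$. So $\F$ forces itself, and Theorem~\ref{thm:force} gives~(C2) for $\qgap^\F$. The observation at the beginning of this section gives~(C1). Both reductions run in fully polynomial time.

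Now suppose that a minimal member~$S$ has at least two elements. Split it into nonempty sets $A$ and~$B$, neither of which belongs to~$\F$. Consider the instance~\eqref{eq:instance} for a formula that is satisfied by all $K=2^n$ assignments, so that $M=\Oh(n)$. The set $D:=\{d_1,\dots,d_K\}$ is an $\F$-exact $(1+\delta)$-approximation set for every $\delta\ge\frac1K$. By~\eqref{eq:only}, no proper subset of~$D$ is an $\F$-exact approximation set for any accuracy.

Assume that a classical characterization exists. Let $\eps=1$ and choose $n$ so large that $\pi(M,1)<K$. By~(C1), all queries of the procedure can be answered correctly using only solutions in~$D$. The procedure then receives fewer than $K$ of them, contradicting~(C2).
\end{proof}

The proof identifies the obstacle. For $k\ge2$, a large quasi-$k$-exact set may have no smaller quasi-$k$-exact subset, even if one accepts a larger~$\eps$ and even though small sets exist. Theorem~\ref{thm:main} avoids this obstacle because the solver determines the length of the lists, and with it the number of calls.

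\section{Approximation Sets for Linear Problems}

For problems with $X\subseteq\{0,1\}^m$ and linear objectives, ordinary approximation sets can be computed in fully polynomial time whenever a solution of prescribed integer weight can be found in pseudo-polynomial time~\cite{PY}. This criterion is a main source of approximation schemes. We show that even a stronger form of it does not give two exact objectives.

\begin{theorem}\label{thm:linear}
For every $p\ge3$, there is a family of feasible sets $X_\varphi$ of $0/1$-vectors, indexed by Boolean formulas~$\varphi$, with the following properties.
\begin{enumerate}
\item[1)] For integer data $W,r,c$, where the matrix~$W$ has a constant number of rows, the problem $\min\{c^\top x:x\in X_\varphi,\ Wx=r\}$ can be solved in time polynomial in the input size and in the largest absolute entry of~$W$.
\item[2)] For any constant number of linear objectives with positive integer coefficients, one-exact $(1+\eps)$-approximation sets can be computed in fully polynomial time.
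\item[3)] For $p$ such objectives, computing a quasi-$2$-exact $(1+\eps)$-approximation set is $\NP$-hard for every $\eps>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varphi$ have $n$~variables and identify assignments with integers $0\le u<2^n$. Encode~$u$ by its $n$~bits followed by their complements, and a tuple $(u_1,\dots,u_p)$ by concatenation. Every encoded tuple has exactly $m:=pn$ ones. The set~$X_\varphi$ consists of
\begin{itemize}
\item the tuples $x(u):=(u,\dots,u)$ for which $u$ satisfies~$\varphi$, and
\item the tuples $x^j(u,v)$ with $u$ in position~$j$ and $v$ in all other positions, for all $j\in[p]$ and all $u<v$.
\end{itemize}
As $0/1$-vectors, these tuples satisfy
\begin{equation}\label{eq:average}
 \sum_{j=1}^p x^j(u,v)=x(u)+(p-1)\,x(v).
\end{equation}

1) For each~$j$, we find a cheapest vector $x^j(u,v)$ with $Wx^j(u,v)=r$, if one exists, by dynamic programming. The bits of $u$ and~$v$ are chosen from the most significant one downwards. A state records the partial value of~$Wx$ and whether $u<v$ has already been established. Until it has, the next bits of $u$ and~$v$ must be equal or be $0$ and~$1$, respectively.

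Define the \emph{signature} of~$u$ as the list of the contributions of the $p$~positions of~$x(u)$ to~$Wx(u)$. A signature consists of a constant number of pseudo-polynomially bounded integers. A second dynamic program therefore finds, for each attainable signature, a \emph{representative}~$u$ that minimizes $c^\top x(u)$, without regard to~$\varphi$. We keep $x(u)$ if $u$ satisfies~$\varphi$ and $Wx(u)=r$. We return the cheapest vector obtained from the two programs, and report infeasibility if there is none.

For correctness, consider $x(u)\in X_\varphi$ with $Wx(u)=r$, and let $u'$ be the representative of its signature. If $u'=u$, the vector is kept. Otherwise, write $\{u,u'\}=\{a,b\}$ with $a<b$. As the signatures agree, all vectors $x^j(a,b)$ satisfy $Wx=r$. By~\eqref{eq:average} and $c^\top x(u')\le c^\top x(u)$, their average cost is at most $c^\top x(u)$. So the first program finds a vector that is at least as good as~$x(u)$.

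\smallskip

2) By Theorem~\ref{thm:classical}, it suffices to solve $\qgap_\delta(b)$ for the one-exact pattern. We use standard rounding. For $f_i(x)=\sum_ec_{ie}x_e$ and $i\ge2$, put
\[
 W_{ie}:=\min\Bigl\{\Bigl\lfloor\frac{m\,c_{ie}}{\delta\,b_i}\Bigr\rfloor,\ \frac m\delta+1\Bigr\}.
\]
Minimize~$f_1$ subject to $(Wx)_i\le\frac m\delta$ for all $i\ge2$, by applying~1) to all possible right-hand sides. Every $x$ with $f(x)\le b$ meets these constraints. Conversely, a solution that meets them uses no truncated coefficient, so $f_i(x)\le\frac{\delta b_i}m((Wx)_i+m)\le(1+\delta)b_i$. We return the minimizer if it exists and has $f_1$-value at most~$b_1$, and NO otherwise.

\smallskip

3) Let $K:=m2^n$ and
\[
 f_i(u_1,\dots,u_p):=K+p\,u_i-\sum_{j=1}^pu_j\qquad(i\in[p]).
\]
Since every solution has $m$~ones, the constant~$K$ is obtained by adding~$2^n$ to each coefficient, which makes all coefficients positive. We have $f(x(u))=(K,\dots,K)$, whereas $f_i(x^j(u,v))=K+v-u>K$ for all $i\ne j$. Thus, no vector $x^j(u,v)$ matches a vector $x(u')$ in two objectives. A quasi-$2$-exact set consequently contains a vector of the form~$x(u)$ if and only if $\varphi$ is satisfiable.
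\end{proof}

\section{Cardinality Beyond Half of the Objectives}

Exactness in more than $\lceil\frac p2\rceil$ objectives can require exponentially many solutions~\cite{BHRTV}. We finally determine how many solutions are needed to come close to it.

\begin{definition}
For $0<\eta\le\eps\le1$, a set $P\subseteq X$ is a \emph{$(k,\eta)$-accurate $(1+\eps)$-approximation set} if, for each $x'\in X$, some $x\in P$ satisfies $f(x)\le(1+\eps)f(x')$ and $f_i(x)\le(1+\eta)f_i(x')$ for at least $k$ indices~$i$.
\end{definition}

\begin{theorem}\label{thm:size}
Let $\frac p2<k\le p$ and $0<\eta\le\eps\le1$, and put
\[
 L:=\Bigl(\frac M\eps\Bigr)^{p-1}\Bigl(\frac\eps\eta\Bigr)^{2k-p-1}.
\]
\begin{enumerate}
\item[1)] Every instance has a $(k,\eta)$-accurate $(1+\eps)$-approximation set of cardinality~$\Oh(L)$. In addition, $p-k+1$ of the $k$~objectives can be required to be exact.
\item[2)] For all sufficiently large~$M$ and all $\eta\ge2^{-M/8}$, there is an instance in which every $(k,\eta)$-accurate $(1+\eps)$-approximation set has cardinality~$\Omega(L)$.
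\end{enumerate}
\end{theorem}

\begin{proof}
Put $s:=p-k$ and $d:=2k-p-1\ge0$, so that $p=d+2s+1$.

1) We use the following result of Alon et al.~\cite{ABKKW}. Given $2s+1$ linear orders on a finite set, there is a subset of size bounded in terms of~$s$ such that each remaining element is preceded, in at least $s+1$ of the orders, by one and the same member of the subset.

Divide the objective space into cells whose sides are the intervals $[(1+\eps)^a,(1+\eps)^{a+1})$ with $a\in\ZZ$. Only $\Oh((\frac M\eps)^{p-1})$ diagonals contain images. On each of them, consider the lowest cell that contains an image. Any solution in this cell is better in all objectives than the solutions in higher cells of the diagonal.

Subdivide each of the first $d$~sides of this cell into $\Oh(\frac\eps\eta)$ intervals whose endpoints have ratio at most $1+\eta$. In each of the $\Oh((\frac\eps\eta)^d)$ pieces, order the finitely many images by each of the last $2s+1$ objectives, breaking ties arbitrarily, and select solutions for the subset given by~\cite{ABKKW}. Every solution in the piece is then matched by a selected one within $1+\eps$ in all objectives, within $1+\eta$ in the first~$d$, and exactly in $s+1$ others. Since $d+s+1=k$, the claim follows.

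\smallskip

2) Consider the lattices
\[
 \Lambda_0:=\Bigl\{y\in\ZZ^p:\sum_{i=1}^py_i=0\Bigr\},\qquad
 \Lambda:=\Bigl\{z\in\ZZ^p:\sum_{i=1}^pi^az_i=0\text{ for }a=0,\dots,2s\Bigr\}
\]
of ranks $p-1$ and~$d$. Every nonzero $z\in\Lambda$ has at least $s+1$ positive entries. This is the classical argument for the neighborliness of cyclic polytopes~\cite{Gale}. Suppose that $T:=\{i:z_i>0\}$ has at most $s$~elements, and let $q(\xi):=\prod_{t\in T}(\xi-t)^2$. Then $\sum_iq(i)z_i=0$ and no term is positive, so $z_i=0$ for all $i\notin T$. Now $\sum_iz_i=0$ gives $z=0$.

Let $X$ consist of all pairs $(y,z)\in\Lambda_0\times\Lambda$ with $\|y\|_\infty\le\frac M{100\eps}$ and $\|z\|_\infty\le\frac\eps\eta$. A fixed lattice of rank~$r$ has $\Omega(R^r)$ points of norm at most~$R$ for $R\geq 1$, so $|X|=\Omega(L)$. Define
\[
 g_i(y,z):=2^{M/4}\exp(8\eps y_i+2\eta z_i),\qquad f_i(y,z):=\lceil g_i(y,z)\rceil .
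\]
The argument of the exponential has absolute value at most $0.08M+2$. For large~$M$, we thus have $2^{M/8}\le g_i\le2^{3M/8}$. Hence, the values~$f_i$ have encoding length at most~$M$, and $g_i\le f_i\le(1+\eta)g_i\le e^\eta g_i$.

Take distinct solutions $x=(y,z)$ and $x'=(y',z')$. If $y\ne y'$, then $y_i\ge y'_i+1$ for some~$i$, and
\[
 \frac{f_i(x)}{f_i(x')}\ge\exp(8\eps-4\eps-\eta)>1+\eps .
\]
If $y=y'$, then $z_i\ge z'_i+1$ for at least $s+1$ indices, and each of them satisfies
\[
 \frac{f_i(x)}{f_i(x')}\ge\exp(2\eta-\eta)>1+\eta .
\]
This leaves at most $k-1$ objectives within a factor of $1+\eta$. So no solution approximates another one in the required sense, and all of~$X$ is needed.
\end{proof}

For example, with four objectives and fixed $M$ and~$\eps$, accuracy~$\eta$ in all objectives has a cost proportional to~$\eta^{-3}$, whereas accuracy~$\eta$ in three of them has a cost proportional to~$\eta^{-1}$.

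Without the additional exactness in~1), sets of cardinality~$\Oh(L)$ can be computed in time polynomial in the instance size and~$\frac1\eta$ whenever $\gap$ is solvable in fully polynomial time. Compute an ordinary $(1+\frac\eta3)$-approximation set and apply the construction in~1) to it, with parameters $\frac\eta3$ and~$\frac\eps3$. The subsets of constant size are found by enumeration.

\section{Conclusion}

The computability of partially exact approximation sets is characterized by the choice gap problem for every pattern of exact objectives, which answers the question of~\cite{BHRTV}. The computational picture changes between one and two exact objectives, well before the limit of~$\lceil\frac p2\rceil$ for existence. Up to one exact objective, a problem with a single target point is equivalent to computing the whole set. From two on, no classical characterization exists, the single-target problem loses a factor of two in exactness, and pseudo-polynomial algorithms no longer suffice for linear problems.

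Two questions remain open. The first is whether $\cgap^{\Q_k}$ can be solved in polynomial time for spanning trees or matroid bases when $2\le k\le\lceil\frac p2\rceil$. By Theorem~\ref{thm:linear}, an algorithm would have to use more than a routine for the exact version. The second is whether the bound of Theorem~\ref{thm:size} remains valid when $\lceil\frac p2\rceil$ objectives, instead of $p-k+1$, are required to be exact.

\end{document}
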